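# Learning Bayesian Networks of Bounded Clique Number with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many conditional independence tests are needed to learn a Bayesian network on $n$ variables with maximum in-degree $d$ and clique number at most $m$. The RSL algorithm of Mokhtarian, Akbari, Jamshidi, Etesami and Kiyavash uses $O(n^2+nd^{m+1})$ tests. We give a deterministic algorithm that uses $O(n^2+nd^{\lfloor m/2\rfloor+1})$ tests. For every fixed $m\ge5$ we prove a matching lower bound, which also holds for randomized algorithms. For $m=3,4$ the bounds match up to a factor $\log^2 d$. Neither $d$ nor $m$ has to be known in advance. As consequences, the exponent of $d$ drops from $t+2$ to $\lceil t/2\rceil+1$ for networks of treewidth $t$, and from $3$ to $2$ for diamond-free networks.

## 1 Introduction

A Bayesian network (BN) encodes the conditional independence (CI) relations of a distribution by a directed acyclic graph (DAG). Constraint-based methods recover this DAG, up to Markov equivalence, from CI tests. In general they need exponentially many tests, so it is natural to ask what can be gained from assumptions on the structure.

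Mokhtarian et al. (2022) showed that a bound $m$ on the clique number makes the problem polynomial. Their Theorem 1 gives $O(n^2d^m)$ tests, and their refined implementation gives $O(n^2+nd^{m+1})$ (see Table 1 for notation). We show that the correct exponent is about half of this. Our contributions are the following.

- We give an algorithm, Two-Ended Search (TES), that learns every BN of clique number at most $m$ with $O(n^2+nd^{\lfloor m/2\rfloor+1})$ tests (Theorem 1). TES deletes edges from a supergraph of the true network. It looks for an independence inside a clique of the supergraph by trying very small subsets and complements of very small subsets. If both searches miss, the true network contains two cliques whose union is a clique with more than $m$ vertices.
- We prove that $\Omega(n^2+nd^{\lfloor m/2\rfloor+1})$ tests are necessary for every fixed $m\ge5$. For $m=3,4$ we prove this up to a factor $\log^2d$ (Theorem 2).
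- We obtain the same upper bound with no side information (Corollary 1), and we learn diamond-free BNs with $O(n^2+nd^2)$ tests (Theorem 3).

| Symbol | Meaning |
|---|---|
| $G$, $V$, $n$ | The true DAG, its vertex set, and the number of vertices |
| $d$ | Maximum in-degree of $G$, often written $\Delta_{in}$ |
| $\omega(D)$ | Clique number of the skeleton of a DAG $D$ |
| $Pa_D(v)$ | Parents of $v$ in $D$ |
| $An_D(U)$ | The set $U$ together with its ancestors in $D$ |
| $Mb^D_U(v)$ | Markov boundary of $v$ within $U$, according to $D$ |

*Table 1: Notation.*

**Related work:** The cost of the PC algorithm (Spirtes et al. 2000) is exponential in the maximum degree. MARVEL (Mokhtarian et al. 2021) uses $O(n^2+nd^22^d)$ tests, and $\Omega(n^2+nd2^d)$ are necessary when only the in-degree is restricted. For bounded clique number and for diamond-free graphs, the best bounds we know of are still those of RSL; see Mokhtarian et al. (2025).

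Two other methods are polynomial for bounded clique number. Selective greedy equivalence search (SGES; Chickering and Meek 2015) limits the edge deletions of Chickering (2002) by enumerating the subsets of bounded size that are *left out* of a maximal clique. RSL similarly leaves out subsets of a Markov boundary. GAS (Franquesa Monés et al. 2026), which builds on Shiragur et al. (2024), instead *adds* small subsets to a known ancestral set. It uses $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph, and the same paper proves a lower bound of $2^{\Omega(s)}$. Its search over sets of size up to $\ell$ costs $O(n^{\ell+3})$ tests. The parameter $s$ can be much smaller than $m$, but it can also equal $m$.

TES borrows its deletion step from Chickering (2002), one of its two searches from SGES and RSL, and the idea of the other from GAS. What is new is that each search needs only about half the depth when both are used, that the total cost can be amortized with no loss in the exponent, and that the resulting bound is optimal.

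| Algorithm | Assumption | Number of CI tests |
|---|---|---|
| MARVEL | none | $O(n^2+nd^22^d)$ |
| GAS | none | $n^{O(s)}$ |
| SGES | $\omega\le m$ | $n^{m+O(1)}$ (score evaluations) |
| RSL$_\omega$ | $\omega\le m$ | $O(n^2+nd^{m+1})$ |
| **TES** | $\omega\le m$ | $O(n^2+nd^{\lfloor m/2\rfloor+1})$ |
| **Lower bound** | $\omega\le m$, fixed $m\ge5$ | $\Omega(n^2+nd^{\lfloor m/2\rfloor+1})$ |
| RSL$_D$ | diamond-free | $O(n^2+nd^3)$ |
| **TES** | diamond-free | $O(n^2+nd^2)$ |

*Table 2: Worst-case bounds.*

## 2 Preliminaries

Lower-case letters denote vertices and capital letters denote sets or graphs. We write $U+v$ and $U-v$ for $U\cup\{v\}$ and $U\setminus\{v\}$. The vertices carry fixed labels, and $\min U$ is the vertex of $U$ with the least label. Adjacency and cliques in a DAG refer to its skeleton. The *family* of $v$ in $D$ is $Pa_D(v)+v$. A set $U$ is *ancestral* in $D$ if $An_D(U)=U$.

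For distinct $y,z\in U$, the *test* $[y,z;U]$ asks whether $y$ and $z$ are independent given $U\setminus\{y,z\}$. It *succeeds* if they are, and *fails* otherwise. Writing $\perp_D$ for d-separation in $D$, we set

$$Mb^D_U(z)=\{y\in U-z:\ y\not\perp_D z\mid U\setminus\{y,z\}\}.$$

We omit the superscript when $D=G$.

We write $D\preceq H$ if every d-separation of $H$ holds in $D$. Two DAGs are *equivalent* if they have the same d-separations. The *essential graph* of $H$ is its skeleton, with an edge directed when all DAGs equivalent to $H$ orient it in the same way. The connected components of its undirected part are the *chain components*.

We list the chain components as $C_1,\dots,C_r$ so that directed edges go from earlier to later components, and we put

$$A_i=C_1\cup\dots\cup C_{i-1}.$$

Each $C_i$ induces a chordal graph. All vertices of $C_i$ have the same set $P_i\subseteq A_i$ of parents in the essential graph. These and the other standard facts that we use are stated in Appendix A.

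**Problem description:** As in Mokhtarian et al. (2022), an unknown DAG $G$ is a perfect map of the distribution, and tests are answered exactly. Thus $[y,z;U]$ succeeds if and only if $y\notin Mb_U(z)$. The task is to output a DAG equivalent to $G$, and the cost is the number of tests.

## 3 Learning Bayesian networks by deleting edges

TES maintains a DAG $H$ with $G\preceq H$. The symbols $C_i,P_i,A_i$ refer to the current $H$.

**Definition 1 (Reducible clique).** Let $X\subseteq C_i$ be a clique of $H$. The *tests on* $X$ are the tests $[y,z;P_i\cup X]$ with $z\in X$ and $y\in(P_i\cup X)-z$. The clique $X$ is *reducible* if one of them succeeds.

**Proposition 1.** *Suppose $G\preceq H$ and a test $[y,z;P_i\cup X]$ on $X$ succeeds. Choose a DAG equivalent to $H$ in which $z$ has family $P_i\cup X$, and delete the edge $y\to z$ from it. The result $H'$ satisfies $G\preceq H'\preceq H$, and its maximum in-degree is at most that of $H$.*

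The proofs of all statements are in Appendix B.

> **Algorithm 1: TES$(q)$, for an integer $q\ge2$.**
>
> 1. Set $H\leftarrow$ **Initialize**.
> 2. Compute the chain components of $H$. Run **Certify**, **PrivateEdges**, **LargeCliques** and **SmallCliques**, in this order, stopping at the first successful test.
> 3. If a test succeeded, update $H$ by Proposition 1 and go to line 2. Otherwise return $H$.
>
> All answers are stored, so no test is performed twice.

One execution of line 2 is a *round*. Every test in a round is a test on some clique, in the sense of Definition 1. This section describes the three subroutines that do not depend on $q$.

**The initial graph:** We eliminate variables in order of smallest Markov boundary. Minimum-degree orderings were used for DAG learning by Solus et al. (2021) and Squires et al. (2020). The local update of the boundaries is taken from Mokhtarian et al. (2021).

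> **Algorithm 2: Initialize.**
>
> Set $U\leftarrow V$ and perform $[y,z;V]$ for all pairs $y,z$. While $U\ne\emptyset$:
>
> 1. Choose $x\in U$ minimizing $|Mb_U(x)|$, and give $x$ the parent set $Mb_U(x)$.
> 2. Perform $[y,z;U-x]$ for all pairs in $Mb_U(x)$. For every other pair in $U-x$, keep the answer it had for $U$.
> 3. Set $U\leftarrow U-x$.

**Proposition 2.** *Initialize performs at most $\binom n2+n\binom d2$ tests. Its output $H_0$ satisfies $G\preceq H_0$ and has maximum in-degree at most $d$.*

Consequently TES deletes at most $nd$ edges, and $|P_i\cup X|\le d+1$ for every clique $X\subseteq C_i$ at all times.

**Certifying the chain components:** The order of the chain components of $H$ may contradict $G$. The next subroutine either finds an edge to delete or rules this out. It keeps a list of pairs, which is initially empty and is preserved between rounds.

> **Algorithm 3: Certify.**
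>
> For $i=1,\dots,r$, and for each $v\in C_i$ such that $(v,P_i)$ is not on the list:
>
> 1. Perform $[y,v;P_i+v]$ for all $y\in P_i$.
> 2. If $P_i\ne\emptyset$, let $C_j$ be the last component that meets $P_i$, and let $X=P_i\cap C_j$. If $X$ is a clique and $P_j\not\subseteq P_i$, set $p=\min(P_j\setminus P_i)$ and perform $[p,w;P_j\cup X]$ for all $w\in X$.
> 3. If all these tests fail, add $(v,P_i)$ to the list.

**Lemma 1.** *Let $G\preceq D\preceq H$, and suppose $C_j\cap An_D(A_j)=\emptyset$ for all $j<i$. If all tests in lines 1 and 2 fail for a vertex $v\in C_i$, then $v\notin An_D(A_i)$.*

We call $H$ *certified* when Certify ends without a successful test.

**Proposition 3.**

1. *If $H$ is certified, every $A_i$ is ancestral in every DAG $D$ with $G\preceq D\preceq H$. Moreover, $Pa_G(v)\subseteq P_i\cup C_i$ for all $v\in C_i$, and $Pa_G(v)=P_i$ if $v$ is a source of $G[C_i]$.*
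2. *Once $(v,P)$ is on the list, each $y\in P$ remains a parent of $v$ in the essential graph of $H$ until the edge between $y$ and $v$ is deleted.*
3. *Certify performs $O(nd^2)$ tests over all rounds.*

**Limiting the expensive rounds:** An edge of $H[C_i]$ is *private* if it lies in exactly one maximal clique $Q$ of $H[C_i]$. The subroutine **PrivateEdges** performs $[y,z;P_i\cup Q]$ for every private edge $yz$ of every component.

**Proposition 4.** *PrivateEdges performs at most $nd^2$ tests over all rounds. At most $n$ rounds reach LargeCliques.*

## 4 Learning BNs with a known bound on the clique number

Two lemmas locate reducible cliques. The first gives one that is almost a clique of $G$.

**Lemma 2.** *Suppose $H$ is certified and not equivalent to $G$. Then there are a clique $X\subseteq C_i$ of $H$, for some $i$, and a successful test $[y,z;P_i\cup X]$ on $X$ such that:*

1. *$X-z$ is a clique of $G$, and $P_i\subseteq Pa_G(x)$ for all $x\in X-z$;*
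2. *$X\setminus\{y,z\}\subseteq Pa_G(z)$;*
3. *if $y\in P_i$, then $[y',z;P_i\cup X]$ succeeds for every $y'\in P_i\setminus Pa_G(z)$.*

The second enlarges a reducible clique until its complement in a maximal clique is a clique of $G$. Related cliques of common children appear in the analyses of RSL and SGES.

**Lemma 3.** *Suppose $H$ is certified.*

1. *If a maximal clique $Q$ of $H[C_i]$ is not reducible, then $P_i\cup Q$ is a family of $G$.*
2. *For every reducible clique $X\subseteq C_i$ there are a reducible clique $Y\supseteq X$ and a possibly empty set $K\subseteq C_i\setminus Y$ such that $Y\cup K$ is a maximal clique of $H[C_i]$, $K$ is a clique of $G$, and $P_i\cup Y\subseteq Pa_G(v)$ for all $v\in K$.*

Together, the lemmas show that $(X-z)\cup K$ is a clique of $G$. So $X$ and $K$ cannot both be large, and it suffices to search for a small $K$ and for a small $X$.

> **Algorithm 4: LargeCliques.**
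>
> Take the maximal cliques $Q$ of the graphs $H[C_i]$ one at a time. For every $K\subseteq Q$ with $|K|\le q-2$, perform all tests on $Q\setminus K$.

> **Algorithm 5: SmallCliques.**
>
> For every $i$ and every clique $X\subseteq C_i$:
>
> 1. If $|X|\le q-1$, perform all tests on $X$.
> 2. If $|X|=q$, perform the tests $[y,z;P_i\cup X]$ on $X$ with $y\in X$ and, when $P_i\ne\emptyset$, those with $y=\min P_i$.
> 3. If $|X|=q+1$ and $P_i=\emptyset$, perform all tests on $X$.

The restrictions in lines 2 and 3 each save a factor $d$ in the following count.

**Proposition 5.** *LargeCliques and SmallCliques perform $O(nd^q)$ tests over all rounds.*

**Theorem 1.** *Let $m\ge2$ and $q=\lfloor m/2\rfloor+1$. If $\omega(G)\le m$, then TES$(q)$ returns a DAG equivalent to $G$ after*

$$\binom n2+O\big(nd^{\lfloor m/2\rfloor+1}\big)$$

*tests. The implied constant is absolute.*

No algorithm achieves a smaller exponent for any $m\ge3$.

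**Theorem 2.** *For every $m\ge3$ there is a constant $c_m>0$ with the following property. Let $n\ge3$ and $1\le d\le n-1$. Suppose an adaptive randomized algorithm performs at most $T$ tests, and is correct with probability at least $2/3$ on every DAG with $n$ vertices, in-degree at most $d$ and clique number at most $m$. Then*

$$T\ge\begin{cases}c_m\big(n^2+nd^{\lfloor m/2\rfloor+1}\big)&\text{if }m\ge5,\\[2pt] c_m\big(n^2+nd^{\lfloor m/2\rfloor+1}/\log^2(2d)\big)&\text{if }m\in\{3,4\}.\end{cases}$$

The hard instances are acyclic orientations of complete $m$-partite graphs. They divide the parts about equally between the beginning and the end of the topological order, so that both searches are expensive.

## 5 Learning BNs without side information

Whatever $q$ is, the skeleton returned by TES$(q)$ contains that of $G$. We can therefore use the stopping rule of Mokhtarian et al. (2022). Run TES$(q)$ for $q=2,3,\dots$, keeping the stored answers, and stop when the output has clique number at most $2q-1$.

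**Corollary 1.** *For every $G$, this procedure returns a DAG equivalent to $G$ after $O(n^2+nd^{\lfloor\omega(G)/2\rfloor+1})$ tests. In particular, it uses $O(n^2+nd^{\lceil t/2\rceil+1})$ tests if the skeleton of $G$ has treewidth at most $t$.*

For treewidth $t$, the bound of RSL is $O(n^2+nd^{t+2})$.

## 6 Learning diamond-free BNs

**Definition 2 (Mokhtarian et al. 2022).** A *diamond* consists of two non-adjacent vertices, a common neighbor of the two, and a common child of all three. A DAG is *diamond-free* if it contains no diamond.

Such DAGs can have large cliques. However, the sets in Lemmas 2 and 3 contain a diamond whenever both $X\setminus\{y,z\}$ and $K$ are nonempty. The shallowest search therefore suffices.

**Theorem 3.** *If $G$ is diamond-free, TES$(2)$ returns a DAG equivalent to $G$ after $O(n^2+nd^2)$ tests.*

## 7 Discussion

**Complexity analysis:** TES has at most $nd+1$ rounds, and for fixed $q$ each takes polynomial time. After Initialize, every conditioning set has at most $d-1$ elements. Theorem 2 with $d=n-1$ shows that no algorithm uses $f(m)\,n^{O(1)}$ tests, for any function $f$.

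**Remaining gaps:** For $m=3,4$ our bounds differ by a factor $O(\log^2d)$. For $m=2$ and for diamond-free graphs we have only the lower bound $\Omega(n^2)$, which matches when $d=O(\sqrt n)$. We do not claim that the bound for treewidth is optimal. All results assume exact tests, and we have not studied finite-sample behavior.

## 8 Conclusion

For every fixed $m\ge5$, learning a BN of clique number at most $m$ takes $\Theta(n^2+nd^{\lfloor m/2\rfloor+1})$ CI tests in the worst case. The same holds for $m=3,4$ up to logarithmic factors. A single deterministic algorithm attains these bounds without being told $m$ or $d$.

## Appendix A: d-separation and essential graphs

For a DAG $D$ and $U\subseteq V$, let $D^U$ be the moral graph of $D[An_D(U)]$. Two of its vertices are joined if they are adjacent in $D$ or have a common child in $An_D(U)$. If $U\subseteq U'$, then $D^U$ is a subgraph of $D^{U'}$.

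**(A1)** (Lauritzen 1996; Pearl 1988.) For disjoint sets, $X\perp_D Y\mid S$ if and only if $S$ separates $X$ from $Y$ in $D^{X\cup Y\cup S}$. In particular, for distinct $y,z\in U$, we have $y\in Mb_U^D(z)$ if and only if $D^U$ has a path from $y$ to $z$ with no interior vertex in $U$. The relation $\perp_D$ satisfies symmetry, decomposition, weak union, contraction and intersection. Each vertex is d-separated by its parents from its other non-descendants.

**(A2)** (Pearl 1988; Chickering 2002.) Suppose that, in some topological order of $H$, each vertex is d-separated in $D$ by its $H$-parents from its other predecessors. Then $D\preceq H$. If $D\preceq H$, the skeleton of $D$ is contained in that of $H$, with equality only if the two DAGs are equivalent.

**(A3)** (Andersson et al. 1997; Hauser and Bühlmann 2012.) The essential graph has the structure described in Section 2. The DAGs equivalent to $H$ are obtained by orienting each $H[C_i]$, independently, with no directed cycle and no v-structure. For every clique $X\subseteq C_i$ and $z\in X$, some such orientation gives $z$ the family $P_i\cup X$.

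**(A4)** (Chickering 1995.) If $Pa_D(v)=Pa_D(u)+u$, then reversing $u\to v$ gives an equivalent DAG. Equivalent DAGs have the same maximum in-degree.

**(A5)** (Rose et al. 1976; Lauritzen 1996, Chapter 2.) Let $\Gamma'\subsetneq\Gamma$ be chordal graphs on the same vertex set. Then some edge of $\Gamma$ that is not in $\Gamma'$ lies in exactly one maximal clique of $\Gamma$.

**(A6)** (Meek 1995.) Every DAG is a perfect map of some distribution.

## Appendix B: Technical proofs

We begin with four auxiliary lemmas.

**Lemma 4.** *If $z\in U$, $W\cap U=\emptyset$ and $z\perp_D W\mid U-z$, then $Mb^D_{U\cup W}(z)=Mb^D_U(z)$.*

*Proof.* By weak union, no vertex of $W$ is in $Mb^D_{U\cup W}(z)$. Let $y\in U-z$ and $S=U\setminus\{y,z\}$. Under the hypothesis, $z\perp_D y\mid S$ is equivalent to $z\perp_D W+y\mid S$, by contraction and decomposition. The latter is equivalent to $z\perp_D y\mid S\cup W$, by weak union and intersection. ∎

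**Lemma 5.** *Let $D\preceq H$ and $z\in C_i$.*

1. *If $X\subseteq C_i$ is a clique of $H$ containing $z$, then $Mb^D_{A_i\cup X}(z)=Mb^D_{P_i\cup X}(z)$.*
2. *Every vertex of $Mb^D_{A_{i+1}}(z)$ is adjacent to $z$ in $H$. In particular, for $B\subseteq A_{i+1}$, every edge of $D^B$ with both ends in $C_i$ is an edge of $H$.*

*Proof.* (1) Take a DAG equivalent to $H$ in which $z$ has family $P_i\cup X$. In it, $A_i$ contains no descendant of $z$. Hence $(P_i\cup X)-z$ d-separates $z$ from $A_i\setminus P_i$ in $H$, and so in $D$. Apply Lemma 4.

(2) Let $y\in Mb^D_{A_{i+1}}(z)\subseteq Mb^H_{A_{i+1}}(z)$. Since $A_{i+1}$ is ancestral in $H$, the vertices $y,z$ are adjacent in $H$ or have a common $H$-child in $A_{i+1}$. Such a child lies in $C_i$, so $y\in P_i\cup C_i$. If $y\in P_i$, it is adjacent to $z$. If $y\in C_i$, it is adjacent to $z$ because $H[C_i]$ has no v-structure. ∎

A *hidden component for $U$* is a connected component $Z$ of the graph obtained from $D^U$ by deleting $U$. Its *boundary* $\partial Z\subseteq U$ is the set of its neighbors in $D^U$.

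**Lemma 6.** *Let $w\in U$ and $w\notin An_D(U-w)$. If $Pa_D(w)\subseteq U$, then $Mb^D_U(w)=Pa_D(w)$ and $w$ is on the boundary of no hidden component for $U$. Otherwise $w$ is on the boundary of exactly one such component $Z$, and $\partial Z=Mb^D_U(w)+w$.*

*Proof.* The vertex $w$ has no child in $An_D(U)$. So its neighbors in $D^U$ are its parents, which are pairwise adjacent there. This gives the first statement.

In the second case, all parents outside $U$ lie in one hidden component $Z$, and all parents in $U$ lie in $\partial Z$. Hence every path from $w$ to $U-w$ with interior outside $U$ ends in $\partial Z$. Conversely, every vertex of $\partial Z-w$ is joined to $w$ through $Z$. ∎

The last lemma is a standard property of chordal graphs.

**Lemma 7.** *In a chordal graph, let $Y$ be a clique and let $Z$ be a nonempty connected set disjoint from $Y$. If every vertex of $Y$ has a neighbor in $Z$, then some vertex of $Z$ is adjacent to all of $Y$.*

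*Proof.* Choose $z_0\in Z$ with the most neighbors in $Y$, and suppose it is not adjacent to $y\in Y$. Let $z_0,\dots,z_l$ be a shortest path in $Z$ from $z_0$ to a neighbor of $y$. For a neighbor $y'\in Y$ of $z_0$, let $j$ be the largest index with $z_j$ adjacent to $y'$. If $j<l$, then $y',z_j,\dots,z_l,y$ is a chordless cycle of length at least four. Thus $z_l$ is adjacent to every such $y'$ and to $y$, contrary to the choice of $z_0$. ∎

### B.1 Proofs of Section 3

**Proof of Proposition 1.** The required equivalent DAG exists by (A3). Fix a topological order of it, and put $S=(P_i\cup X)-z$. In $G$, the set $S$ d-separates $z$ from its other predecessors, and $z\perp_G y\mid S-y$. By contraction, $S-y$ d-separates $z$ from all predecessors outside $S-y$. No other parent set changes, so $G\preceq H'$ by (A2). Deleting an edge preserves d-separations, so $H'\preceq H$. The claim on in-degrees follows from (A4). ∎

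**Proof of Proposition 2.**

*Soundness:* If $z\in U-x$ is not in $Mb_U(x)$, then Lemma 4, applied to $U-x$ and $W=\{x\}$, gives $Mb_{U-x}(z)=Mb_U(z)$. So line 2 updates the boundaries correctly. Every path in $G^U$ from $x$ to $U-x$ first meets $U-x$ in $Mb_U(x)$. Hence $Mb_U(x)$ d-separates $x$ from the rest of $U$. Applying (A2) to the reverse elimination order gives $G\preceq H_0$.

*Complexity:* We show by induction that, in $G$, every hidden component for the current $U$ has at most $d$ boundary vertices. For $U=V$ there is no hidden component.

Assume the claim for $U$, and let $w$ be the last vertex of $U$ in a topological order of $G$. Lemma 6 gives $|Mb_U(w)|\le d$, so the chosen vertex $x$ has $|Mb_U(x)|\le d$. Let $Z'$ be a hidden component for $U-x$, and recall that $G^{U-x}$ is a subgraph of $G^U$. If $x\notin Z'$, then $Z'$ lies in a hidden component $Z$ for $U$, and $\partial Z'\subseteq\partial Z$. If $x\in Z'$, then $\partial Z'\subseteq Mb_U(x)$. This completes the induction.

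Thus every parent set of $H_0$ has size at most $d$, and each execution of line 2 costs at most $\binom d2$ tests. ∎

**Proof of Lemma 1.** Write $A=A_i$ and $P=P_i$, and suppose $v\in An_D(A)$. All hidden components in this proof are taken in $D$. Since $G\preceq D$, a failed test is a d-connection in $D$ as well.

Let $Z$ be the hidden component for $A$ that contains $v$. As $D^{A+v}=D^A$, Lemma 5(1) and the failure of line 1 give

$$\partial Z=Mb^D_{A+v}(v)=Mb^D_{P+v}(v)=P.$$

A directed path from a vertex of $Z$ to $A$ first meets $A$ in $\partial Z$. So $Z\subseteq An_D(P)$, and in particular $P\ne\emptyset$. If an edge of $D^A$ with an end in $Z$ arises from a common child, that child lies in $Z\cup P\subseteq An_D(P)$. Therefore every edge of $D^A$ with an end in $Z$ is already in $D^P$. We conclude:

$$\text{if }P\subseteq B\subseteq A,\text{ then }Z\text{ is a hidden component for }B\text{ with boundary }P.\tag{1}$$

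Let $j$ and $X=P\cap C_j$ be as in line 2. By (1) with $B=A_{j+1}$, we have $P-x\subseteq Mb^D_{A_{j+1}}(x)$ for each $x\in X$. Lemma 5(2) now shows that $X$ is a clique of $H$ and that $P\subseteq P_j\cup X$.

Suppose $P_j\subseteq P$, so that $P=P_j\cup X$. By (A3), some DAG equivalent to $H$ gives a vertex $x\in X$ the family $P$ and gives $v$ the parent set $P$. By (A4), the edge $x\to v$ can be reversed. This is impossible, because the edge is directed in the essential graph. Hence $P_j\not\subseteq P$, and the tests of line 2 were performed with some $p\in P_j\setminus P$.

Let $w$ be the last vertex of $X$ in a topological order of $D$, and let $B=A_j\cup X$. By the hypothesis on $C_j$, we have $w\notin An_D(B-w)$. By (1), $w$ lies on the boundary $P$ of a hidden component for $B$. Lemmas 5(1) and 6 give

$$Mb^D_{P_j\cup X}(w)=Mb^D_B(w)=P-w.$$

This set does not contain $p$. So $[p,w;P_j\cup X]$ succeeds, a contradiction. ∎

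**Proof of Proposition 3.** We maintain the following invariant:

$$v\notin An_D(P)\quad\text{for every listed pair }(v,P)\text{ and every }D\text{ with }G\preceq D\preceq H.\tag{2}$$

A deletion only shrinks the set of such DAGs $D$, so it preserves (2).

If $v\in C_j$ and $(v,P_j)$ is listed, then (2) implies $v\notin An_D(A_j)$. Indeed, the first vertex of $A_j$ on a directed path from $v$ would belong to $Mb^D_{A_j+v}(v)$, which is contained in $P_j$ by Lemma 5(1). When a pair $(v,P_i)$ is added, the pairs of all earlier components are already listed. So Lemma 1 applies, and (2) is preserved.

(1) If $H$ is certified, the preceding paragraph gives $C_j\cap An_D(A_j)=\emptyset$ for all $j$. Hence every $A_i$ is ancestral in $D$. The $G$-parents of $v\in C_i$ are therefore $H$-neighbors of $v$ in $A_{i+1}$, so they lie in $P_i\cup C_i$. Let $v$ be a source of $G[C_i]$. Then $Pa_G(v)\subseteq P_i$, and Lemma 6 gives $Pa_G(v)=Mb_{P_i+v}(v)$. This set equals $P_i$, because the tests of line 1 failed.

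(2) Apply the invariant to all DAGs equivalent to the current $H$. None of them contains $v\to y$.

(3) Fix $v$ and consider its listed pairs $(v,P)$ in order of insertion. By part 2, each $H_0$-neighbor of $v$ enters $P$ at most once and leaves it at most once. So the list has at most

$$\sum_v\big(1+2\deg_{H_0}(v)\big)\le n+4nd$$

entries. At most $nd$ further executions of lines 1 and 2 end in a deletion. Each execution costs at most $2d$ tests. ∎

**Proof of Proposition 4.** Fix a pair $y,z$, and suppose PrivateEdges uses it with $U=P_i\cup Q$. Then $U$ consists of $y$, $z$ and all their common $H$-neighbors in $A_{i+1}$.

Suppose a later round uses the same pair with a set $U'$. Then $U'$ is the family of $z$ in a DAG equivalent to the later graph. By Proposition 3(1), $U'\subseteq A_{i+1}$. The vertices of $U'\setminus\{y,z\}$ are common neighbors of $y$ and $z$, so $U'\subseteq U$. Since $2\le|U'|\le|U|\le d+1$, the pair is used with at most $d$ different sets. There are at most $nd$ pairs, which proves the first claim.

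For the second claim, let $H$ and a later $H'$ be the graphs of two rounds that reach LargeCliques. Each $A_i$ is ancestral in every DAG equivalent to $H'$. So every chain component of $H'$ lies inside a chain component of $H$. It suffices to show that the two partitions differ, since the number of components then increases from each such round to the next.

Suppose they are equal. The order $C_1,\dots,C_r$ is then valid for $H'$ too. A source of $G[C_i]$ has $G$-parent set $P_i$, so $C_i$ still has parent set $P_i$ in $H'$. Since $H'$ has fewer edges than $H$, the skeleton of $H'[C_i]$ is a proper subgraph of that of $H[C_i]$ for some $i$. By (A5), some private edge $yz$ of $H[C_i]$ is absent from $H'$. Let $Q$ be its maximal clique.

The test $[y,z;P_i\cup Q]$ failed. By Lemma 5(1), $G^{A_i\cup Q}$ has a path from $y$ to $z$ with interior outside $A_i\cup Q$. As $A_{i+1}$ is ancestral in $G$, this interior lies in $C_i\setminus Q$. By Lemma 5(2) applied to $H'$, the path uses only edges of $H'$. Its interior is therefore nonempty and connected in $H[C_i]$. By Lemma 7, the interior contains a common $H$-neighbor of $y$ and $z$. This neighbor is outside $Q$, so $yz$ is not private, a contradiction. ∎

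### B.2 Proofs of Section 4

**Proof of Lemma 2.** By (A2), some edge of $H$ is absent from $G$. It has one end in a component $C=C_i$ and the other in $P\cup C$, where $P=P_i$. Put $A=A_i$, and order $C$ by a topological order of $G$.

Let $z$ be the first vertex of $C$ that has an $H$-neighbor which lies in $P$ or earlier in $C$ and is not a $G$-parent of $z$. Let $R$ be the set of vertices of $C$ before $z$. Then $G$ and $H$ have the same adjacencies on $R$, and $P\subseteq Pa_G(x)$ for all $x\in R$. By Proposition 3(1), $(A\cup R)+z$ is ancestral in $G$. The set $S=Pa_G(z)\cap C\subseteq R$ is a clique of $H$ by Lemma 5(2), and hence a clique of $G$.

*Case 1: $P\not\subseteq Pa_G(z)$.* Take $X=S+z$. Since $Pa_G(z)\subseteq P\cup S$, Lemma 6 gives $Mb_{P\cup X}(z)=Pa_G(z)$. So every $y\in P\setminus Pa_G(z)$ gives a successful test, and all three properties hold.

*Case 2: $P\subseteq Pa_G(z)$.* Now $z$ has an $H$-neighbor in $R\setminus S$. Let $Z$ be the connected component of this neighbor in $H[R\setminus S]$. Let $S'$ be the set of vertices of $S$ with an $H$-neighbor in $Z$. By Lemma 7, some $y\in Z$ is adjacent in $H$ to all of $S'+z$. Take $X=S'\cup\{y,z\}$. Properties 1 and 2 hold, and property 3 is vacuous.

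It remains to show that the test succeeds. Otherwise, by Lemma 5(1), $G^{A\cup X}$ has a path from $y$ to $z$ with interior in $R\setminus X$. Consider the first vertex of this path outside $Z$. It is not $z$, because the neighbors of $z$ in $G^{A\cup X}$ are its parents and $Z\cap S=\emptyset$. So it is an interior vertex, and by Lemma 5(2) it has an $H$-neighbor in $Z$. It therefore lies in $S'\subseteq X$, a contradiction. ∎

**Proof of Lemma 3.** Write $A,P,C$ for $A_i,P_i,C_i$, and fix a topological order of $G$.

*Claim.* Let $Y+v\subseteq C$ be a clique of $H$ that is not reducible, with $v\notin An_G(Y)$. Then either $Pa_G(v)=P\cup Y$, or some vertex of $(C\cap An_G(Y+v))\setminus(Y+v)$ is adjacent in $H$ to all of $Y+v$.

To prove the claim, let $B=(A\cup Y)+v$. Lemma 5(1) gives $Mb_B(v)=P\cup Y$. Since $A$ is ancestral, $v\notin An_G(B-v)$. By Lemma 6, either $Pa_G(v)=P\cup Y$, or some hidden component $Z$ for $B$ has boundary $(P\cup Y)+v$. In the latter case $Z\subseteq C\cap An_G(Y+v)$, because $A$ and $A\cup C$ are ancestral. By Lemma 5(2), $Z$ is connected in $H[C]$, and each vertex of $Y+v$ has an $H$-neighbor in $Z$. Lemma 7 proves the claim.

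(1) Apply the claim with $v$ the last vertex of $Q$ and $Y=Q-v$. The second alternative contradicts the maximality of $Q$.

(2) Let $Y$ be inclusion-maximal among the reducible cliques that contain $X$. Let $W$ be the set of vertices of $C\setminus Y$ adjacent in $H$ to all of $Y$.

No $u\in W$ is in $An_G(Y)$. Otherwise $G^{(P\cup Y)+u}=G^{P\cup Y}$. By (A1), a successful test on $Y$ would then remain successful after adding $u$, contrary to the maximality of $Y$.

Put $Y_0=Y$. As long as $Y_t$ is not a maximal clique of $H[C]$, let $v_{t+1}$ be the first vertex of $C\setminus Y_t$ adjacent in $H$ to all of $Y_t$, and put $Y_{t+1}=Y_t+v_{t+1}$. We show by induction that

$$Pa_G(v_{t+1})=P\cup Y_t.$$

If this holds for the earlier steps, then

$$C\cap An_G(Y_t)=(C\cap An_G(Y))\cup\{v_1,\dots,v_t\}.$$

So no vertex of $W\setminus Y_t$ is in $An_G(Y_t)$. In particular, $v_{t+1}\notin An_G(Y_t)$. The clique $Y_{t+1}$ is not reducible, so the claim applies.

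Its second alternative would give a vertex $u\in W\setminus Y_{t+1}$ that is adjacent to all of $Y_t$ and lies in $An_G(Y_{t+1})$. Since $u\notin An_G(Y_t)$, it would be a proper ancestor of $v_{t+1}$, contrary to the choice of $v_{t+1}$. So the first alternative holds. The set $K=\{v_1,v_2,\dots\}$ has the required properties. ∎

**Proof of Proposition 5.** If $d=0$, these subroutines perform no tests. Assume $d\ge1$.

*LargeCliques:* Consider the sets $F=P_i\cup Q$ whose processing is ever started. By Proposition 4, processing is interrupted by a success at most $n$ times. If it is completed without a success, then $Q$ is not reducible, so $F$ is one of the $n$ families of $G$ by Lemma 3(1). Thus at most $2n$ different sets $F$ occur.

Each test has the form $[y,z;F\setminus K]$ with $|K|\le q-2$. For a given $F$, the number of such tests is at most

$$\sum_{k=0}^{q-2}\binom{d+1}{2}\binom{d-1}{k}\le\sum_{k=0}^{q-2}\frac{d^{k+2}}{k!}\le e\,d^q.$$

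*SmallCliques:* Let $N_j$ be the number of cliques of size $j$ in $H_0$. Such a clique consists of a vertex and $j-1$ of its parents, so $N_j\le nd^{j-1}/(j-1)!$.

Fix a clique $X$ of $H_0$ of size $j$, and let $c(X)$ be the number of its common neighbors in $H_0$. Consider the rounds in which SmallCliques examines $X$, and the parent set $P$ of its component in these rounds. Every member of $P$ is one of these common neighbors. By Proposition 3(2), each of them enters $P$ at most once and leaves it at most once. Hence the number of different pairs $(X,P)$ with $|X|=j$ is at most

$$\sum_X\big(1+2c(X)\big)=N_j+2(j+1)N_{j+1}\le\frac{5nd^j}{(j-1)!}.$$

A pair costs at most $jd$ tests in line 1, and at most $q^2$ tests in line 2. In line 3 the set $P$ is empty, so there are at most $N_{q+1}$ pairs, each costing at most $(q+1)^2$ tests. The total is at most

$$nd^q\left(\sum_{j\ge1}\frac{5j}{(j-1)!}+\frac{5q^2}{(q-1)!}+\frac{(q+1)^2}{q!}\right).$$

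The expression in parentheses is bounded by an absolute constant. ∎

**Proof of Theorem 1.**

*Soundness:* Every round except the last deletes an edge, so TES terminates. In the last round, $H$ is certified and no test succeeds. Suppose $H$ is not equivalent to $G$. Take $X,y,z$ from Lemma 2, and then $Y,K$ from Lemma 3(2).

If $|K|\le q-2$, LargeCliques performs all tests on the reducible clique $Y$, and one succeeds. Hence $|K|\ge q-1$.

The set $(X-z)\cup K$ is a clique of $G$, and it remains one after adding any single vertex of $P_i$. Since $m\le2q-1$, we obtain

$$|X|\le q+1\ \text{ if }P_i=\emptyset,\qquad |X|\le q\ \text{ if }P_i\ne\emptyset.$$

So SmallCliques performs the successful test $[y,z;P_i\cup X]$, except possibly when $|X|=q$ and $y\in P_i$.

In that case $X-z\subseteq Pa_G(z)$ by Lemma 2(2). Thus $X\cup K$ is a clique of $G$ with at least $2q-1\ge m$ vertices. A $G$-parent of $z$ in $P_i$ would enlarge this clique, so $z$ has no such parent. By Lemma 2(3), the test $[\min P_i,z;P_i\cup X]$ succeeds, and SmallCliques performs it. Every case contradicts the absence of a successful test.

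*Complexity:* Add the bounds of Propositions 2, 3(3), 4 and 5, and use $q\ge2$. ∎

**Proof of Theorem 2.** Put $q=\lfloor m/2\rfloor+1$. Implied constants in this proof may depend on $m$. By (A6), it suffices to specify DAGs.

*A general bound.* Suppose we have a random DAG in the class, and a *default answer* for each test, such that:

- each fixed test deviates from its default with probability at most $\varepsilon$;
- each equivalence class has probability at most $1/3$.

Fix the algorithm's random choices and run it on the default answers. This determines at most $T$ tests and at most one output. With probability at least $1-T\varepsilon$, the run on the random DAG is identical. So the algorithm is correct with probability at most $T\varepsilon+1/3$. Averaging over its random choices gives

$$T\ge\frac1{3\varepsilon}.\tag{3}$$

*The quadratic term.* Take a DAG with a single edge on a uniformly random pair, and let every default be "independent". Then (3) gives $T\ge\binom n2/3$. (A quadratic lower bound also appears in Mokhtarian et al. 2021.)

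Now put $k=\min(d,\lfloor n/2\rfloor)$, so that $k\ge d/2$ and $n-k\ge n/2$. If $k$ is bounded in terms of $m$, the quadratic bound already proves the theorem. We may therefore assume that $k$ is large.

*The random DAG.* Fix a set of $k$ vertices, called the *core*, and call the other vertices *outer*. Fix a coloring of the positions $1,\dots,k$ with $m-1$ colors, to be specified below.

Place the core vertices in these positions uniformly at random. Join every two core vertices of different colors, directing the edge from the earlier position to the later one. Independently, choose a uniformly random outer vertex as the *root*, and make it a parent of every core vertex. Make every other outer vertex a child of every core vertex.

The result is acyclic and $m$-partite, and its in-degree is at most $k\le d$. The core contains a non-adjacent pair, so the root is the only outer vertex that is not the collider of a v-structure. Hence each equivalence class has probability at most $1/(n-k)\le1/3$.

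*The default answers.* Consider a test of $y,z$ with conditioning set $S$.

- If exactly one of $y,z$ is outer, they are adjacent, so the answer is always "dependent".
- If both are outer, the answer is "independent" exactly when $S$ contains the core. Indeed, each core vertex is a non-collider on a path of length two between them, and at least one of $y,z$ is a sink whose parent set is the core.

In these two cases we take the answer just described as the default, and no deviation occurs. If both vertices are in the core, the default is "dependent".

For a position $j$, let $I_j$ and $O_j$ be the sets of positions before and after $j$, respectively, whose color differs from that of $j$. Put $a_j=|I_j|$ and $b_j=|O_j|$. Suppose core vertices $y,z$ occupy positions $i<j$ and are d-separated by $S$. They are non-adjacent, so $i$ and $j$ have the same color. To block all paths of length two between them, $S$ must

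- contain the root and no other outer vertex;
- contain all vertices in the positions $I_j$ and none in the positions $O_j$.

For a fixed test, the first event has probability at most $1/(n-k)$, and it is independent of the placement of the core. The pair $\{y,z\}$ occupies $\{i,j\}$ with probability $1/\binom k2$. Given this, the set of positions in $I_j\cup O_j$ occupied by $S$ is equally likely to be any one of the subsets of size $a_j$. So the second event has conditional probability at most $1/\binom{a_j+b_j}{a_j}$. We may therefore take

$$\varepsilon=\frac{\rho}{(n-k)\binom k2},\qquad \rho=\sum_{\substack{i<j\\ \text{same color}}}\binom{a_j+b_j}{a_j}^{-1}.$$

By (3), $T=\Omega(nk^2/\rho)$. It remains to choose a coloring with small $\rho$.

*The coloring for $m\ge5$.* Here $q\ge3$ and $m-q\ge\max(2,q-2)$. Color as follows.

- Each of the last $q-2$ positions receives a color of its own.
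- Positions $1$ and $k-q+2$ share one further color.
- Positions $2,\dots,k-q+1$ are colored cyclically with $m-q$ further colors.

This uses $m-1$ colors. The pair $(1,k-q+2)$ contributes $\binom{k-2}{q-2}^{-1}=O(k^{2-q})$ to $\rho$.

Fix one of the cyclic colors, and let $N\ge k/2$ be the number of positions of other colors. Let $j$ be a position of this color other than the first. Then $a_j+b_j=N$. Position $1$ and all the other cyclic colors occur before $j$, so $a_j\ge m-q\ge q-2$. The last $q-1$ positions give $b_j\ge q-1$.

Consecutive positions have different colors. Hence at most $a_j$ earlier positions share the color of $j$, and different choices of $j$ give different values of $a_j$. This color therefore contributes at most

$$\sum_{a=q-2}^{N-q+1}\frac{a}{\binom Na}\le\frac{q-2}{\binom N{q-2}}+\frac{2N}{\binom N{q-1}}+\frac{N^2}{\binom Nq}=O(k^{2-q}).$$

The three terms cover $a=q-2$, then $a\in\{q-1,N-q+1\}$, and then $q\le a\le N-q$. Thus $\rho=O(k^{2-q})$, and $T=\Omega(nk^q)=\Omega(nd^q)$.

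*The colorings for $m=3,4$.* Let $L=\lceil3\log_2k\rceil$. We write a coloring as a word, with exponents denoting repetition, and use

$$\alpha^L\beta^{k-2L}\alpha^L\quad(m=3),\qquad \beta\,\alpha^L\beta^{k-2L-2}\alpha^L\gamma\quad(m=4).$$

Every pair of color $\beta$ has $a_j,b_j\ge L$. These pairs contribute at most $k^2/\binom{2L}{L}\le k^22^{-L}\le1/k$ in total.

There are at most $2L^2$ pairs of color $\alpha$. For $m=3$, each contributes at most $1$. For $m=4$, each has $a_j,b_j\ge1$ and $a_j+b_j=k-2L$, so it contributes at most $1/(k-2L)$. In both cases $\rho=O(L^2k^{2-q})$, and hence $T=\Omega(nd^q/\log^2(2d))$.

Averaging this bound with the quadratic bound completes the proof. ∎

### B.3 Proofs of Section 5

**Proof of Corollary 1.** Every output $H$ satisfies $G\preceq H$, so $\omega(G)\le\omega(H)$. If $\omega(H)\le2q-1$, then Theorem 1 with $m=2q-1$ shows that $H$ is equivalent to $G$. By the same theorem, the procedure stops no later than $q=\max(2,\lfloor\omega(G)/2\rfloor+1)$.

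The tests of Initialize are performed only once. The bounds of Propositions 3–5 hold for every $G$, so the run with parameter $q$ costs $O(nd^q)$ further tests. If $d\ge2$, these costs form a geometric sum. If $d\le1$, then $\omega(G)\le2$ and the first run is the last, for a total of $O(n^2)$ tests. Finally, treewidth at most $t$ implies $\omega(G)\le t+1$. ∎

### B.4 Proofs of Section 6

**Proof of Theorem 3.** The number of tests is bounded by Propositions 2–5 with $q=2$. Suppose the output is not equivalent to $G$, and take $X,y,z,Y,K$ from Lemmas 2 and 3 in the last round.

If $K=\emptyset$, LargeCliques finds a successful test on $Y$. If $X\subseteq\{y,z\}$, SmallCliques performs the successful test $[y,z;P_i\cup X]$. Neither can happen in the last round, so there are vertices $w\in K$ and $x\in X\setminus\{y,z\}$.

In $G$, the vertices $y,z$ are non-adjacent because a test on them succeeds. By Lemma 2, $x$ is adjacent to both. By Lemma 3, $w$ is a child of $x$, $y$ and $z$. These four vertices form a diamond, a contradiction. ∎
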